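# Optimal orderings and faster direct solvers for causal space–time formulations on h-refined grids towards singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact direct solvers on hypercubic space–time grids refined towards a $q$-dimensional singularity, $q\ge2$, traced by a set moving at bounded speed. For a grid of size $N$, Skotniczny, Paszyńska, Rojas and Paszyński obtained the complexity $O(N^{3(q-1)/q})$. We lower this exponent for causal matrices, such as those of discontinuous Galerkin formulations with upwinding in time. We assume a fixed polynomial order and nonsingular principal submatrices.

A new ordering reduces sparse Gaussian elimination to $O(N^{(q-1)(3q-1)/q^2})$ operations, with an extra factor $\log N$ when $q=2$. For flat singularities of positive codimension, no ordering is asymptotically better. A solver that keeps part of the factorization implicit needs only $O(N^{5/4})$ operations for a space–time face and $O(N^{14/9}\log N)$ for a hyperface, in place of $O(N^{3/2})$ and $O(N^2)$. For the flat face, $N^{5/4}$ is optimal among all cancellation-free solvers.

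## 1. Introduction

An evolution problem can be discretized one time step after another, or on a single mesh of the space–time cylinder. The second choice allows local refinement in time as well as in space, at the price of one large linear system.

Skotniczny, Paszyńska, Rojas and Paszyński [1] quantified this price for grids refined towards a singularity of dimension $q$. Their direct solver takes $O(N)$ operations for $q\le1$ and $O(N^{3(q-1)/q})$ for $q\ge2$. An edge travelling through space therefore costs $O(N^{3/2})$, and a travelling face costs $O(N^2)$. The corresponding time-marching schemes cost $O(N)$ and $O(N^{4/3})$.

That analysis treats all couplings as two-sided, and for such matrices no ordering improves it (Remark B.2). With upwinding in time, however, the equations of an element do not involve elements that lie entirely in its future. We call such a matrix *causal*. On a uniform grid it is block triangular, and solving it amounts to time marching. On a refined grid this structure is lost, because one large element is coupled in both directions to small elements of many time steps. We show that causality nevertheless lowers the exponent.

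Our findings concern causal systems and travelling singularities, as defined in Section 2.2. They are the following.

- We determine the worst-case complexity of sparse Gaussian elimination with the best ordering, for every integer $q\ge2$ smaller than the space–time dimension. It is $\Theta(N^{5/4}\log N)$ for $q=2$ and $\Theta(N^{(q-1)(3q-1)/q^2})$ for $q\ge3$. The upper bound also holds for non-integer $q>2$.
- For $q=2$ and $q\ge3$ we give an exact solver that is faster than these bounds. With classical matrix multiplication it takes $O(N^{5/4})$ and $O(N^{(q-1)(3q-2)/q^2}\log N)$ operations, respectively. It keeps an advantage over nested dissection when both use fast matrix multiplication.
- For the flat space–time face, every cancellation-free solver needs $\Omega(N^{5/4})$ operations. No solver of this class can match time marching.

Section 2 reviews earlier work and fixes the model. Section 3 states the theorems and compares them with time marching, and Section 4 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

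## 2. Preliminaries

### 2.1. Complexity literature and assumptions

Nested dissection is due to George [2], and lower bounds for regular grids go back to [2, 3]. Lipton, Rose and Tarjan [4] extended both to graphs with small separators and combined the method with fast matrix multiplication. Grids refined towards singularities were treated in [5, 6] and, in the space–time setting, in [1]. Langer and Zank [7] gave direct space–time solvers that rely on a Kronecker product structure, which local space–time refinement destroys. Iterative methods can reach linear complexity for particular equations, see for example [8]. They use analytic properties of the operator and return an approximation, whereas we use only the sparsity pattern and solve exactly.

Several of our tools are classical:

- The description of fill in directed graphs is due to Rose and Tarjan [9].
- Bordered block triangular forms are standard for unsymmetric matrices [10, 11], and leaving off-diagonal factors implicit goes back to George [12].
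- Choosing a separator by averaging over concentric surfaces is a standard geometric argument, used for sets of fractal dimension in [13].
- The view of elimination as a computation with sums of walks comes from [14, 15]. Our lower bound in that model uses a three-colour argument in the style of Sperner's lemma.

We are not aware of earlier bounds that exploit causality on these grids.

We count operations in exact arithmetic. The constants in $O$, $\Omega$, $\lesssim$ and $\asymp$ may depend on the parameters $d,q,\lambda,\omega$ introduced below, but not on the refinement level. We write $x_+=\max(x,0)$.

### 2.2. Singularities, h-adaptive meshes and causal systems

The domain is $[0,1]^d$ and its last coordinate is time. Distances are taken in the maximum norm. A *cube of level $j$* is a closed dyadic cube of side $2^{-j}$. We fix a real number $q\ge2$ and a constant $\lambda$. For refinement level $r$ we put
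$$s=q-1,\qquad n=2^r,\qquad N=n^q .$$

**Definition 1.** A compact set $S\subset[0,1]^d$ is a *travelling singularity of dimension $q$* if the following holds for all $0<\delta\le\rho$. The part of $S$ in any axis-parallel box with spatial sides $\rho$ and duration $\delta$ can be covered by $\lambda(\rho/\delta)^s$ cubes of side $\delta$.

For a suitable $\lambda$, this covers every set $\{(\varphi(y,t),t): y\in[0,1]^s,\ t\in[0,1]\}$ with $\varphi$ Lipschitz and $\varphi(\cdot,t)$ uniformly bi-Lipschitz. It also covers finite unions and closed subsets of such sets. It excludes a $q$-dimensional face contained in a single time instant.

**Definition 2.** Let $S$ be such a singularity. Consider a system $Ax=b$ in which each unknown $v$ is attached to a cube $Q_v$ of level $j(v)\le r$, with time interval $I_v$. The system is *causal* if:

1. each cube carries at most $\lambda$ unknowns, and $\operatorname{dist}(Q_v,S)\le\lambda2^{-j(v)}$;
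2. $A_{uv}\ne0$ implies $Q_u\cap Q_v\neq\emptyset$ and $|j(u)-j(v)|\le\lambda$;
3. $A_{uv}=0$ whenever $\min I_v\ge\max I_u$.

We assume throughout that all principal submatrices of $A$ are nonsingular. This holds, for example, if $A+A^T$ is positive definite.

The meshes of [1] are built by refining the elements that meet $S$ and enforcing the 1-irregularity rule. Splitting every cube of level $j<r$ within distance $2^{-j}$ of $S$ already gives a 1-irregular mesh, so no other cube needs to be split. Hence conditions 1 and 2 hold on these meshes for discontinuous Galerkin methods of fixed order. Condition 3 holds when the upwind flux is used in time, as in [16, 17]. It generally fails for Galerkin methods whose trial and test functions are both continuous in time.

Definition 1 gives the following count. A box with spatial sides $\rho\ge2^{-j}$ and duration $\theta\ge2^{-j}$ meets
$$O\big((2^j\rho)^s\,2^j\theta\big)\tag{1}$$
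of the level-$j$ cubes that lie within distance $\lambda2^{-j}$ of $S$. The same bound holds for unknowns of level $j$. In particular there are $O(N)$ unknowns, and $O(n^s)$ of them have a time interval containing any given instant. For the meshes of [1], the number of unknowns is $\Theta(N)$.

For integers $2\le q<d$, the *flat model* is the mesh obtained by $r$ refinements towards
$$S=[0,1]^s\times\{0\}^{d-q}\times[0,1],$$
with one unknown per element. Elements that share a $(d-1)$-dimensional piece of a face are coupled in both directions, except across faces normal to the time axis, where the coupling is forward only. This is the upwind version of the face-adjacency pattern used in the experiments of [1].

### 2.3. Sparse Gaussian elimination

The graph of $A$ has an arc $v\to u$ when $u\ne v$ and $A_{uv}\ne0$. By conditions 1 and 2, its degrees are bounded.

An *ordering* $\prec$ is a symmetric permutation of $A$, after which the diagonal pivots are eliminated in turn. Let $\operatorname{Out}(v)$ be the set of $u\succ v$ that can be reached from $v$ by a directed path whose interior vertices precede $v$. Define $\operatorname{In}(v)$ in the same way, using paths from $u$ to $v$.

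By [9], these sets are the off-diagonal patterns of the pivot column and the pivot row at the moment when $v$ is eliminated. As in [1], entries that vanish by accident are treated as nonzero. Up to constant factors, the number of operations is therefore
$$T(\prec)=\sum_v\big(1+|\operatorname{In}(v)|\big)\big(1+|\operatorname{Out}(v)|\big).\tag{2}$$

### 2.4. Cancellation-free solvers

Write $A=\mathrm{Id}-X$. Regard the entries $X_{uv}$ in the sparsity pattern, and the entries $b_v$, as noncommuting letters. The solution is then the formal series
$$x_u=\sum X_{uu_1}X_{u_1u_2}\cdots X_{u_{p-1}u_p}\,b_{u_p},$$
with one word for every walk ending at $u$.

A *cancellation-free solver* is a straight-line program that computes all the $x_u$. It starts from $0$, $1$ and the letters. Each step forms a sum, a product, or a star $\phi^*=(1-\phi)^{-1}=1+\phi+\phi^2+\cdots$ of a series without constant term.

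The class contains Gaussian and Gauss–Jordan elimination in any ordering. It also contains their multifrontal, block and implicit variants, when classical matrix multiplication is used.

## 3. Computational complexities of causal space–time formulations and time-marching schemes

### 3.1. Computational complexity of the best ordering

Choose a level $0\le\ell\le r$ and put
$$M=2^\ell,\qquad m=M^s,\qquad k=n^s/M.\tag{3}$$
For each of the $M$ dyadic time intervals $I$ of level $\ell$, the *slab* $F_I$ consists of the unknowns with $I_v\subset I$. The remaining unknowns have level below $\ell$ and are called *coarse*.

A slab can be dissected with separators of size $O(k)$. If the slabs are processed in time order, then $O(m)$ coarse unknowns must be carried through each of them. Thinner slabs decrease $k$ and increase $m$. Balancing the two gives the first theorem.

**Theorem 1.** Every causal system with $q\ge2$ has an ordering with
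$$T(\prec)=\begin{cases}O(N^{5/4}\log N),&q=2,\\[2pt] O\big(N^{(q-1)(3q-1)/q^2}\big),&q>2.\end{cases}$$

The exponent is smaller than that of [1] by $(q-1)/q^2$. Neither the exponent nor the logarithm can be improved.

**Theorem 2.** Let $2\le q<d$ be integers. Every ordering of the flat model satisfies
$$T(\prec)=\begin{cases}\Omega(N^{5/4}\log N),&q=2,\\[2pt] \Omega\big(N^{(q-1)(3q-1)/q^2}\big),&q\ge3.\end{cases}$$

### 3.2. Computational complexity of an implicit factorization

Gaussian elimination fills in the blocks that connect consecutive slabs. This work can be avoided by storing only the factors of the slabs and the inverses of the coarse Schur complements.

**Theorem 3.** Let $2<\omega\le3$ be such that $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. A causal system can be solved exactly in
$$O\big(N^{(\omega+2)/4}\big)\quad\text{operations if } q=2,$$
and in
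$$O\Big(N^{\frac{q-1}{q}\left(\omega-\frac{\omega-1}{q+\eta}\right)}\log N\Big)\quad\text{operations if } q\ge3,$$
where $\eta=\big(1-(q-2)(\omega-2)\big)_+$. With classical multiplication ($\omega=3$), the solver is cancellation-free, and the bounds are $O(N^{5/4})$ and $O(N^{(q-1)(3q-2)/q^2}\log N)$.

For every such $\omega$, these exponents are strictly smaller than the exponent $\omega(q-1)/q$ of nested dissection.

**Theorem 4.** For $q=2<d$, every cancellation-free solver for the flat model performs $\Omega(N^{5/4})$ multiplications.

### 3.3. Comparison with time-marching schemes

| Solver | Face ($q=2$) | Hyperface ($q=3$) |
|---|---|---|
| Space–time, ordering of [1] | $O(N^{3/2})$ | $O(N^2)$ |
| Causal, best ordering (Theorems 1, 2) | $\Theta(N^{5/4}\log N)$ | $\Theta(N^{16/9})$ |
| Causal, cancellation-free (Theorems 3, 4) | $\Theta(N^{5/4})$ | $O(N^{14/9}\log N)$ |
| Time marching [1] | $O(N)$ | $O(N^{4/3})$ |

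*Table 1. Worst-case operation counts with classical matrix multiplication, for $d>q$.*

For a travelling edge, the ratio between the space–time bound and the time-marching bound falls from $2^r$ to $2^{r/2}$. For a travelling face, it falls from $2^{2r}$ to $r\,2^{2r/3}$.

With the admissible value $\omega=2.372$ [18], nested dissection has exponents of about $1.19$ and $1.58$ in these two cases. Theorem 3 gives about $1.09$ and $1.33$.

## 4. Conclusions

Local space–time refinement destroys the block triangular form of an upwind matrix, but the structure that remains still lowers the exponent of the direct solver. For travelling singularities of integer dimension $2\le q<d$, we found the exact worst-case order of Gaussian elimination with the best ordering. For $q=2$ we also found the exact order among all cancellation-free solvers.

We do not know whether Theorem 3 is optimal in that class for $q\ge3$. Our results are operation counts. We have not studied rounding errors or measured running times.

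## Appendix A. Upper bounds for h-adapted meshes towards a travelling singularity

### A.1. Dissection of one slab

Fix a slab $F=F_I$. In this appendix, neighbours and components refer to the graph of $A$ with directions ignored. For $0\le i\le r$, put
$$\sigma_i=2^{(r-i)(s-1)}2^{r-\max(i,\ell)}=k\,2^{-i(s-1)}2^{-(i-\ell)_+},$$
$$g_i=2^ik\sigma_i=k^2\,2^{i(2-s)}2^{-(i-\ell)_+}=kn^s\,2^{-i(s-1)}2^{-(\ell-i)_+}.\tag{4}$$
Note that $\sigma_i\ge1$. Call a cube *occupied* if it contains $Q_v$ for some $v\in F$. By (1), the number of occupied cubes of level $i$ is
$$O\big(2^{is}2^{(i-\ell)_+}\big)=O(2^ik/\sigma_i).\tag{5}$$

**Lemma A.1.** There is a partition $F=W_0\cup\dots\cup W_r$ with the following properties.

(a) The members of $W_i$ have level at least $i$. Each cube of level $i$ contains $O(\sigma_i)$ of them, and $|W_i|\lesssim2^ik$.

(b) For each component of $W_i\cup\dots\cup W_r$, the union of its cubes has diameter at most $6\cdot2^{-i}$.

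*Proof.* Let $B$ be an occupied cube of level $i$, and let $0<\xi<2^{-i}$. The *wall* of $B$ consists of those $v\in F$ with $j(v)\ge i$ whose cube contains a point at distance exactly $\xi$ from $B$.

On a cube of level $j$, the distance to $B$ varies by at most $2^{-j}$. So for uniformly random $\xi$, an unknown of level $j$ belongs to the wall with probability at most $2^{i-j}$. By (1), the expected size of the wall is at most a constant times
$$\sum_{j=\max(i,\ell)}^r2^{i-j}\,2^{(j-i)s}\,2^{j-\max(i,\ell)}\lesssim\sigma_i .$$
For each $B$, fix a $\xi$ that minimizes the size of the wall.

Let $U_i$ consist of the walls of all occupied cubes of level $i$, together with the members of $F$ of level $i$. Put $W_i=U_i\setminus\bigcup_{i'<i}U_{i'}$. A cube of level $i$ contains members of only $O(1)$ of these walls. Together with (5), this gives (a).

Statement (b) is trivial for $i=0$. For $i\ge1$, the cubes of a component have a connected union, by condition 2. One of them lies in an occupied cube $B$ of level $i-1$. The component avoids the wall of $B$, so the union stays within distance $2^{1-i}$ of $B$. ∎

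Each unknown near $B$ belongs to the wall for an interval of values of $\xi$, so the best $\xi$ can be found by sorting. The partitions of all slabs can thus be computed in $O(N\log^2N)$ time.

Assign each component of $W_i\cup\dots\cup W_r$ to a level-$i$ cube that contains one of its cubes. Let $\mathcal B_i$ be the set of cubes used. For $B\in\mathcal B_i$, define:

- $K_B$, the union of the components assigned to $B$;
- $P_B=K_B\cap W_i$, the *pivot block*;
- $\Phi_B$, the set of neighbours of $K_B$ in $F\setminus K_B$, which lies in $W_0\cup\dots\cup W_{i-1}$;
- $\Psi_B$, the set of neighbours of $K_B$ outside $F$;
- $f_B=\sigma_i+|\Phi_B|$.

**Lemma A.2.** For $B\in\mathcal B_i$, we have $|P_B|\lesssim\sigma_i$ and $|\Psi_B|\lesssim2^{(r-i)s}$. Moreover,
$$\sum_{B\in\mathcal B_i}f_B\lesssim2^ik,\qquad\sum_{B\in\mathcal B_i}|\Psi_B|\lesssim n^s.\tag{6}$$
For $2<\omega\le3$, the quantity $T_{\rm fac}(\omega)=\sum_i\sigma_i^{\omega-2}\sum_{B\in\mathcal B_i}f_B^2$ satisfies
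$$T_{\rm fac}(\omega)\lesssim n^sk^{\omega-1}\ \text{ if } s\ge1,\qquad T_{\rm fac}(\omega)\lesssim k^\omega\ \text{ if } s\ge2.\tag{7}$$

*Proof.* By Lemma A.1(b), $K_B$ lies within distance $O(2^{-i})$ of $B$. Lemma A.1(a) then gives $|P_B|\lesssim\sigma_i$, and $|\Phi_B\cap W_{i'}|\lesssim\sigma_{i'}$ for $i'<i$.

The time interval of a member of $\Psi_B$ meets $I$ without being contained in it, so it contains an endpoint of $I$. There are $O(n^s)$ such unknowns in all. Those in $\Psi_B$ have level at least $i-\lambda$ and lie within distance $O(2^{-i})$ of $B$. So (1) gives $|\Psi_B|\lesssim2^{(r-i)s}$.

For fixed $i$, the sets $K_B$ are disjoint. Since degrees are bounded, each unknown lies in $O(1)$ of the sets $\Phi_B\cup\Psi_B$. Together with (5) and Lemma A.1(a), this proves (6). It also gives
$$\sum_{B\in\mathcal B_i}|\Phi_B\cap W_{i'}|^2\lesssim\sigma_{i'}|W_{i'}|\lesssim g_{i'} .$$
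By (5), $|\mathcal B_i|\sigma_i^2\lesssim g_i$. Minkowski's inequality now yields
$$\sum_{B\in\mathcal B_i}f_B^2\lesssim\Big(\sum_{i'\le i}g_{i'}^{1/2}\Big)^2 .$$
By (4), the right-hand side is

- $O\big(kn\,2^{-(\ell-i)_+}(1+(i-\ell)_+)^2\big)$ if $s=1$;
- $O(kn^s)$ if $s>1$;
- $O((i+1)^2k^2)$ if $s\ge2$.

Multiplying by $\sigma_i^{\omega-2}$ and summing over $i$ gives (7). ∎

### A.2. Time complexity of the ordering: proof of Theorem 1

Take $\ell=\lfloor rs/q\rfloor$, so that $m\le k$ and $m\asymp k\asymp n^{s^2/q}$.

Traverse the binary tree of dyadic time intervals of levels $0,\dots,\ell$ in post-order, visiting the earlier half first.

1. At a leaf $I$, list the slab $F_I$ in the order $W_r,W_{r-1},\dots,W_0$.
2. At an inner node $I$, list the unknowns with $I_v=I$.

Suppose that $v$ is listed at node $I$. The time intervals of $v$ and of all earlier unknowns end no later than $\max I$. An unknown $u$ listed at a later node satisfies either $I_u\supsetneq I$ or $\min I_u\ge\max I$. There are $O(m)$ unknowns of the first kind, by (1). By condition 3, an unknown of the second kind sends no arc to $v$ or to an earlier unknown, so it is not in $\operatorname{In}(v)$.

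*Coarse pivots.* If $I$ is an inner node, it lists $O(m)$ unknowns, so $|\operatorname{In}(v)|\lesssim m$. Each member of $\operatorname{Out}(v)$ is a neighbour of $v$ or of an earlier unknown. Its time interval therefore contains $\max I$, and so $|\operatorname{Out}(v)|\lesssim n^s$. There are $O(Mm)$ coarse unknowns, and they contribute $O(Mn^sm^2)$ to (2).

*Pivots in a slab.* Let $v\in P_B\subset F_I$ with $B\in\mathcal B_i$. The time intervals of all unknowns listed before $F_I$ end no later than $\min I$, so these unknowns receive no arc from $F_I$. Hence a path that starts in $F_I$, and whose interior precedes $v$, has its interior in $W_i\cup\dots\cup W_r$. If the path also starts or ends at $v$, its interior lies in $K_B$. Consequently,
$$\operatorname{Out}(v)\subset P_B\cup\Phi_B\cup\Psi_B,\qquad \operatorname{In}(v)\subset P_B\cup\Phi_B\cup\{u:I_u\supsetneq I\}.$$
By Lemma A.2, the contribution of one slab is at most a constant times
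$$\sum_i\sigma_i\sum_{B\in\mathcal B_i}(f_B+m)(f_B+|\Psi_B|)\lesssim T_{\rm fac}(3)+\sum_i\big(2^{(r-i)s}g_i+mg_i+mn^s\sigma_i\big).$$
By (4) and $m\le k$, each of the three terms in the last sum is at most $n^sk^22^{-i(s-1)}$. By (7), $T_{\rm fac}(3)\lesssim n^sk^2$.

Put $\Lambda=r+1$ if $s=1$, and $\Lambda=1$ otherwise. Summing over the $M$ slabs gives
$$T(\prec)\lesssim Mn^sk^2\Lambda=n^{2s}k\Lambda\asymp N^{(q-1)(3q-1)/q^2}\Lambda .\qquad∎$$

### A.3. Time complexity of the implicit solver: proof of Theorem 3

Fix a positive integer $e$ with $1/e<s(\omega-2)$. The level $\ell$ will be a multiple of $e$ with $\ell\asymp r$ and $m\le k$.

We use two standard facts. By splitting into square blocks, an $a\times b$ matrix can be multiplied by a $b\times c$ matrix in $O(abc\min(a,b,c)^{\omega-3})$ operations. A $p\times p$ matrix with nonsingular principal submatrices can be inverted in $O(p^\omega)$ operations [19]. The latter hypothesis passes to Schur complements.

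**Step 1: factorizing the slabs.** Factorize the principal submatrix of each slab on its own, eliminating the blocks $P_B$ for $i=r,\dots,0$. The elimination of $P_B$ involves only the indices in $P_B\cup\Phi_B$ and costs $O(\sigma_i^{\omega-2}f_B^2)$. One slab therefore costs $O(T_{\rm fac}(\omega))$.

In a later solve with $p$ right-hand sides, the block $P_B$ costs
$$O\big(f_B(\sigma_ip^{\omega-2}+\sigma_i^{\omega-2}p)\big).\tag{8}$$

**Step 2: reduced solves.** Let $\Gamma$ consist of the coarse unknowns and of the slab unknowns that have a neighbour outside their slab. Each slab contains $O(n^s)$ members of $\Gamma$. Call a solve *reduced* if its right-hand sides vanish outside $\Gamma$ and its solution is needed only on $\Gamma$.

For $v\in W_i$, let $K(v)$ be its component in $W_i\cup\dots\cup W_r$. Call $v$ *needed* if $K(v)$ meets $\Gamma$. Suppose that the factors couple $v$ with an unknown $u$ of the same block or a later one. Then $u$ lies in $K(v)$ or is a neighbour of it, so $K(u)\supset K(v)$. Hence, in a reduced solve, forward substitution gives zero outside the needed unknowns, and backward substitution on the needed unknowns uses no others. Only blocks with $K_B\cap\Gamma\ne\emptyset$ have to be processed.

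We claim that, for $i\ge\ell$, these blocks satisfy
$$\sum_{B\in\mathcal B_i,\ K_B\cap\Gamma\ne\emptyset}f_B\lesssim n^s(1+i-\ell).\tag{9}$$
For $i\le\ell+\lambda$, this follows from (6). For larger $i$, the set $K_B$ has no coarse neighbour, so it touches one of the two end times of the slab. For $i'\le i$, there are $O(2^{i's})$ occupied cubes of level $i'$ within distance $O(2^{-i'})$ of those times. They contain all the sets $\Phi_B\cap W_{i'}$ in question, and for $i'=i$ they include the cubes $B$ themselves. Since $2^{i's}\sigma_{i'}=n^s2^{-(\ell-i')_+}$, summing over $i'\le i$ proves (9).

Define
$$T_{\rm sol}=\sum_{i\le\ell}2^ik\big(\sigma_im^{\omega-2}+\sigma_i^{\omega-2}m\big).$$
By (6), (8) and (9), a reduced solve in one slab with $p\lesssim m$ right-hand sides costs $O((p/m)^{\omega-2}T_{\rm sol})$. Here the levels $i>\ell$ are dominated by the term $i=\ell$, because $\sigma_i=\sigma_\ell2^{-s(i-\ell)}$.

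A full solve in one slab with one right-hand side costs $O(\sum_ig_i)=O(r\,m^{2-\omega}T_{\rm sol})$. The terms $i=0$ and $i=\ell$ also show that
$$T_{\rm sol}\ge\max(m^\omega,\ n^sm).\tag{10}$$

**Step 3: the coarse unknowns.** For a time interval $I$ of level $j\in\{0,e,2e,\dots,\ell\}$, let $A_I$ be the principal submatrix on $\{v:I_v\subset I\}$. For $j<\ell$, place last the $O(2^{js})$ unknowns of levels $j,\dots,j+e-1$, and write
$$A_I=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad Z_I=A_{22}-A_{21}A_{11}^{-1}A_{12}.$$
By condition 3, $A_{11}$ is block lower triangular. Its $2^e$ diagonal blocks are the matrices $A_{I'}$ of the subintervals of level $j+e$.

We store only $Z_I^{-1}$. A system with matrix $A_I$ is solved by
$$x_2=Z_I^{-1}(b_2-A_{21}A_{11}^{-1}b_1),\qquad x_1=A_{11}^{-1}(b_1-A_{12}x_2),$$
where $A_{11}^{-1}$ is applied by block forward substitution. This takes two solves with each $A_{I'}$. Every entry of $A$ outside the slab matrices has both indices in $\Gamma$, so a reduced solve calls only reduced solves.

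Let $c_j(p)$ be the cost of a reduced solve at level $j$ with $p\lesssim2^{js}$ right-hand sides. Then
$$c_j(p)\le2^{e+1}c_{j+e}(p)+O\big(2^{2js}p^{\omega-2}+2^{\ell-j}n^sp\big).$$
By (10), the last term is $O(2^{\ell-j}(p/m)^{\omega-2}T_{\rm sol})$. Step 2 gives the base case, and so
$$c_j(p)\lesssim2^{(\ell-j)(1+1/e)}(p/m)^{\omega-2}\,T_{\rm sol}.$$

We compute the matrices $Z_I^{-1}$ from the finest level upwards. Each takes one reduced solve with $A_{11}$, with $O(2^{js})$ right-hand sides, and one inversion. The total cost is at most a constant times
$$\sum_j2^j\,2^{(\ell-j)(1+1/e)}\,2^{-(\ell-j)s(\omega-2)}\,T_{\rm sol}\lesssim M\,T_{\rm sol}.$$

The same recursion, with full solves in the slabs, solves $Ax=b$ in $O(M^{1+1/e}\,r\,m^{2-\omega}T_{\rm sol})$ operations. This is also $O(MT_{\rm sol})$, by the choice of $e$ and because $\ell\asymp r$. The whole algorithm therefore costs
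$$O\big(M(T_{\rm fac}(\omega)+T_{\rm sol})\big).$$

**Step 4: the choice of $\ell$.** If $s=1$, let $\ell$ be the largest multiple of $e$ not exceeding $r/2$. Then $m=M\asymp k\asymp n^{1/2}$, and both $T_{\rm fac}(\omega)$ and $T_{\rm sol}$ are $O(Mk^\omega)$. The total is $O(n^{1+\omega/2})=O(N^{(\omega+2)/4})$.

If $s\ge2$, then (4) gives
$$T_{\rm sol}\le(\ell+1)\big(k^2m^{\omega-2}+k^{\omega-1}mM^\eta\big).$$
Let $\ell$ be the largest multiple of $e$ not exceeding $rs/(q+\eta)$. Then $mM^\eta\le k$. By (7), the total is $O(rMk^\omega)=O(r\,n^{s\omega}M^{1-\omega})$, which is the stated bound.

Finally, suppose that classical multiplication is used. With $A=\mathrm{Id}-X$, we have $Z_I=\mathrm{Id}-(X_{22}+X_{21}A_{11}^{-1}X_{12})$, and the Schur complements inside the slabs have the same form. Every subtraction in the substitutions becomes an addition, and every scalar pivot is inverted by a star. So the solver is cancellation-free. ∎

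## Appendix B. Lower bounds for h-adapted meshes towards a flat singularity

### B.1. Structure of the mesh

Let $1\le j\le r$, $y\in\{0,\dots,2^j-1\}^s$ and $0\le t<2^j$. The flat model contains the element
$$(j,y,t):=2^{-j}\Big((y+[0,1]^s)\times[1,2]\times[0,1]^{d-q-1}\times[t,t+1]\Big).$$
Its graph contains the following arcs:

- both arcs between $(j,y,t)$ and $(j,y',t)$, when $|y-y'|_1=1$;
- both arcs between $(j,y,t)$ and its *parent* $(j-1,\lfloor y/2\rfloor,\lfloor t/2\rfloor)$, when $j\ge2$;
- the arc $(j,y,t)\to(j,y,t+1)$.

Restricting an ordering to a subgraph cannot increase (2), so for Theorem 2 we work in this subgraph.

Let $r$ be large. Take $\ell=\lfloor rs/q\rfloor$, keep the notation (3), and put $w=n/M$. Then $k=wn^{s-1}$, $m=(n/w)^s$ and $m\asymp k$.

The *sheet* $Y_t$ is the set of all $(r,y,t)$ with the given $t$. It is an undirected $s$-dimensional grid with $n^s$ vertices. There are $n$ sheets, and each slab contains $w$ of them. For $Z\subset Y_t$, let $\partial Z$ be the set of vertices of $Y_t\setminus Z$ adjacent to $Z$.

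A set $H\subset Y_t$ with $|H|\le n^s/2$ is left by at least $2|H|/n$ grid edges. To see this, join each vertex of $H$ to each vertex outside $H$ by correcting the coordinates one at a time. There are at least $|H|n^s/2$ such routes, and each directed edge lies on at most $n^{s+1}/4$ of them. Since degrees in a sheet are at most $2s$, it follows that
$$|\partial Z|\ge\frac{|Z|}{sn}\quad\text{if all components of }Z\text{ have at most }n^s/2\text{ vertices.}\tag{11}$$

### B.2. Analysis of an arbitrary ordering: proof of Theorem 2

Fix an ordering. *Stage $v$* is the moment just after $v$ is eliminated. A component of the eliminated part of a sheet is *giant* if it has more than $n^s/2$ vertices. For $v\in Y_t$, let $H_v$ be its component in $Y_t$ at stage $v$.

Put $\gamma=n^{s-1}/(4s)$. Let $\tau_t\in Y_t$ be the first stage at which $Y_t$ has a giant component $H$ with $|\partial H|<\gamma$. The sheet is *open* at the stages before $\tau_t$. A pivot $v\in Y_t$ is *critical* if $v\preceq\tau_t$ and $H_v$ is giant.

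**Lemma B.1.** Every sheet has at least $\gamma$ critical pivots. In an open sheet, every union $Z$ of components of the eliminated part satisfies $|\partial Z|\ge|Z|/(4sn)$.

*Proof.* Let $H$ be the giant component at stage $\tau_t$. Let $D$ consist of $\partial H$ and the critical pivots of $Y_t$. A component of $Y_t\setminus D$ is either disjoint from $H$ or contained in it. In the first case it has fewer than $n^s/2$ vertices. In the second case it lies in $H_v$, where $v$ is its last vertex in the ordering, and $H_v$ is not giant because $v$ is not critical.

By (11), $|D|\ge(n^s-|D|)/(sn)$, so $|D|\ge2\gamma$. This proves the first claim.

For the second claim, if $Z$ contains a giant component, then $|\partial Z|\ge\gamma$ because the sheet is open. Otherwise (11) applies. ∎

Fix $v\in Y_t$. Let $R$ be the set of vertices reachable from $v$ by directed paths within $\{u:u\preceq v\}$. Then $H_v\subset R$. Each set $R\cap Y_{t'}$ is a union of components of the eliminated part of $Y_{t'}$, and its boundary lies in $\operatorname{Out}(v)$.

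A directed path that starts in $R$ either stays in $R$ or meets $\operatorname{Out}(v)$. This gives two inequalities:
$$|R\cap Y_{t'}|\ge|R\cap Y_{t''}|-|\operatorname{Out}(v)|\qquad\text{if } t'>t'',\tag{12}$$
$$|R\cap Y_{t'}|\ge|R\cap Y_{t''}|-w^s|\operatorname{Out}(v)|\qquad\text{if }Y_{t'},Y_{t''}\text{ lie in one slab.}\tag{13}$$
For (12), use the disjoint paths that run forward in time with $y$ fixed. For (13), go from $(r,y,t'')$ through its ancestors up to level $\ell$, and then down to $(r,y,t')$. Each vertex lies on at most $w^s$ of these paths.

Among the sheets with $\tau_{t'}\succ\tau_t$, let $\alpha_t$ count those in the slab of $Y_t$. Let $\beta_t^+$ count all those with $t'>t$, and $\beta_t^-$ all those with $t'<t$. These sheets are open at every stage $v\preceq\tau_t$.

Within each slab, $\alpha_t$ takes each of the values $0,\dots,w-1$ once. Over all sheets, $\beta_t^++\beta_t^-$ takes each of the values $0,\dots,n-1$ once. Hence at least $n/2$ sheets satisfy
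$$\alpha_t\ge w/4,\qquad\max(\beta_t^+,\beta_t^-)\ge n/8.\tag{14}$$

**The power of $N$.** Let $v$ be a critical pivot of a sheet that satisfies (14).

If $|\operatorname{Out}(v)|<n^s/4$, then by (12) the set $R$ contains at least a quarter of every later sheet. By Lemma B.1, each of these sheets that is open contributes at least $n^{s-1}/(16s)$ vertices to $\operatorname{Out}(v)$. If $|\operatorname{Out}(v)|<m/4$, the same argument applies to every sheet of the slab, by (13). Therefore
$$|\operatorname{Out}(v)|\ge\frac{\beta_t^+n^{s-1}}{16s},\qquad|\operatorname{Out}(v)|\ge\min\Big(\frac m4,\ \frac{\alpha_tn^{s-1}}{16s}\Big).$$
Reversing all arcs and the direction of time gives the same bounds for $\operatorname{In}(v)$, with $\beta_t^-$ in place of $\beta_t^+$.

So both sets have size $\Omega(k)$, and one of them has size $\Omega(n^s)$. There are at least $\gamma n/2$ such pivots, and thus
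$$T(\prec)\gtrsim n^{2s}k\asymp N^{(q-1)(3q-1)/q^2}.$$

**The logarithm for $q=2$.** Now $s=1$ and $M\le w\le2M$. Each sheet is a path, and it is open until all its vertices have been eliminated. An open sheet that meets $R$ contributes at least one vertex to $\operatorname{Out}(v)$.

At least $n/4$ sheets satisfy (14) and are not among the first or last $w/8$ sheets of their slab. Let $Y_t$ be one of them, and let $v\in Y_t$ satisfy $|H_v|\ge w$.

By (12), $|\operatorname{Out}(v)|\ge\min(|H_v|,\beta_t^+)$. Symmetrically, $|\operatorname{In}(v)|\ge\min(|H_v|,\beta_t^-)$. So the larger of the two sets has at least $|H_v|/8$ members.

We claim that both have at least $w/8$ members. Suppose that $|\operatorname{Out}(v)|<w/8$. By (12), $R$ meets each of the next $w/8$ sheets, so they cannot all be open. One of them is therefore fully eliminated and contained in $R$. It lies in the slab of $Y_t$. Since $w|\operatorname{Out}(v)|<n$, inequality (13) shows that $R$ meets every sheet of that slab. Then $|\operatorname{Out}(v)|\ge\alpha_t\ge w/4$, a contradiction. The argument for $\operatorname{In}(v)$ is symmetric.

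The pivot $v$ thus costs at least $w|H_v|/64$.

For each $p$ with $w\le2^p\le n$, split $Y_t$ into $n/2^p$ segments of length $2^p$. The last pivot of each segment has $|H_v|\ge2^p$. Hence
$$\sum_{v\in Y_t,\ |H_v|\ge w}|H_v|\ \ge\sum_{w\le2^p\le n}2^{p-1}\,\#\{v\in Y_t:|H_v|\ge2^p\}\ \ge\ \frac{(\ell+1)n}{2}.$$
Summing over the $n/4$ sheets gives $T(\prec)\gtrsim n^2w\ell\asymp N^{5/4}\log N$. ∎

**Remark B.2.** If the backward arcs in time are also present, then (12) holds for all $t'$ and $t''$. For the critical pivots considered above, both $\operatorname{In}(v)$ and $\operatorname{Out}(v)$ then have size $\Omega(n^s)$. This recovers the classical grid bound $\Omega(N^{3(q-1)/q})$, compare [3, 4]. So condition 3 cannot be dropped from Theorem 1.

### B.3. Analysis of a cancellation-free solver: proof of Theorem 4

Replace every step of value zero by the constant $0$, and then delete the steps on which no output depends. Treat the letters that are still used as initial steps.

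All coefficients are nonnegative. So for each remaining step $\phi$, there are an output $x_u$ and words $\mu,\nu$ such that $\mu\pi\nu$ occurs in $x_u$ for every word $\pi$ of $\phi$. To find them, follow a chain of steps from $\phi$ to an output, and at each product choose a word of the other factor.

Call a word *proper* if it is nonempty and contains no letter $b_v$. The proper words of $\phi$ are walks. They all have the same two endpoints, because one endpoint is fixed by $\nu$, and the other by $\mu$ or $u$. Consider a product step in which both factors have proper words. The endpoints of the two factors define a single triple of vertices, the *triple* of that step.

**Lemma B.3.** Split the vertices of a simple directed cycle into three nonempty consecutive pieces. Then some product step has a triple with one vertex in each piece.

*Proof.* A *cycle word* is a proper word that is a walk along the cycle. Its *weight* is the number of its arcs that join different pieces. A closed cycle word has weight at least $3$.

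Let $v$ lie on the cycle. The output $x_v$ contains infinitely many words made of arcs of the cycle and the letter $b_v$. Sums and products preserve finiteness, so the argument of some star contains a nonempty word $\pi$ over these letters. Since $\pi\pi$ occurs inside an output word, $\pi$ is a closed cycle word.

So cycle words of weight at least $2$ occur in the program. Take a shortest one, and the first step in which it occurs. That step is neither a letter nor a sum. It is not a star either, since the argument would then contain a closed cycle word that is shorter or is the same word.

The step is therefore a product, and the word splits into two nonempty shorter cycle words. Each has weight at most $1$, and hence exactly $1$. The three endpoints lie in three different pieces. ∎

We use the notation of Section B.1 with $s=1$, so that $w\ge M\asymp n^{1/2}$. Choose a slab, and count time from its beginning. Choose integers
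$$0\le t<w/2,\qquad0\le y<n/2,\qquad0\le a<M/2,$$
and put $y_a=n/2+aw$ and $t_a=w/2+a$. These choices define a directed cycle with three pieces.

1. The first runs within a sheet from $(r,y_a,t)$ to $(r,y,t)$.
2. The second runs forward in time from $(r,y,t+1)$ to $(r,y,t_a)$.
3. The third runs within a sheet from $(r,y+1,t_a)$ to $(r,y_a,t_a)$. It then climbs through the ancestors to level $\ell$, and descends through the ancestors of $(r,y_a,t)$, stopping just before that vertex.

The cycle is simple, because $t<w/2\le t_a$ and $y<y_a$.

A vertex of the first piece determines the slab and $t$. A vertex of the second determines $y$. A vertex of the third determines $a$: by its time if it has level $r$, and by its position in space otherwise. So one triple can serve at most $3!=6$ of these cycles.

There are $M\cdot\frac w2\cdot\frac n2\cdot\frac M2=n^2M/8$ cycles. By Lemma B.3, the solver has at least $n^2M/48=\Omega(N^{5/4})$ product steps. ∎
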